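# Submodularity Within a Finite Horizon Can Be Polynomially Far from Submodularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function is $K$-submodular if it is monotone and has diminishing returns as long as at most $K$ actions are taken. We ask by what factor its values must change for these properties to hold up to a longer horizon $N$. For objectives that depend only on the set of actions taken, the worst-case factor is $\Theta(N/K)$ for all $K\le N\le K^{4/3}$. In particular, some $K$-submodular functions are a factor $\Omega(K^{1/3})$ away from every monotone submodular function. Conversely, a factor $O(\sqrt{K\log K})$ always suffices, however many actions there are. A polynomial gap remains when the approximating function may be any sequence-submodular function. We also apply the construction to entropies of measurements, and find the exact greedy bound at each horizon.

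## I. Introduction

Many sequential decision problems come with a finite action set $\mathbb A$, a horizon $K$, and an objective $f$, and take the form

$$\text{maximize } f(M)\quad\text{subject to } M\in\mathbb A^*,\ |M|\le K. \tag{1}$$

The greedy strategy repeatedly appends an action of largest gain. Under suitable monotonicity and submodularity assumptions, it attains a fraction $1-(1-1/K)^K$ of the optimum [3]–[6].

Those assumptions involve strings that are infeasible for (1). Liu, Chong, and Pezeshki [1] therefore introduced $K$-submodularity, which constrains $f$ only within the horizon. They later asked when a set function of this kind is the restriction of an ordinary monotone submodular function, so that the classical theory applies to it [2]. Avoiding assumptions beyond the horizon remains a goal of this line of work [7].

Small examples show that an exact extension may not exist. They leave open whether every $K$-submodular function is submodular up to a constant factor. If so, the weaker assumption would admit nothing essentially new.

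In this paper we show that it admits much more. Multiplying the horizon by $\lambda$ costs a factor $\Theta(\lambda)$ in the worst case, for every $1\le\lambda\le K^{1/3}$. Removing the horizon costs between $\Omega(K^{1/3})$ and $O(\sqrt{K\log K})$. We do not determine the exponent in this last case.

## II. Review of Related Work

### A. Strings, Sets, and Horizons

Except in Theorem 3, the value of a string depends only on its set of actions, and we use set notation. Write $[n]=\{1,\dots,n\}$ and $f(x\mid S)=f(S\cup\{x\})-f(S)$.

For such objectives, the definition in [1] reads as follows. A function $f$ on the sets of size at most $K$, with $f(\emptyset)=0$, is *$K$-submodular* if it is monotone and submodular on the subsets of each such set. For $K=\infty$ these are the *polymatroid* functions. The notion differs from the $k$-submodularity of [17], where $k$ counts labels.

### B. Extension Beyond the Horizon

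Exact extension by one step is understood.

**Theorem 1** ([2, Theorem 3]). *A $K$-submodular $f$ has a $(K+1)$-submodular extension if and only if*

$$f(B)-f(B\setminus\{a\})\ \ge\ \max_{B'\subset A,\,|B'|=K}f(B')-f(A\setminus\{a\})$$

*whenever $a\in B\subset A$, $|B|=K$, and $|A|=K+1$.*

A three-action example reported in [2] violates this condition by a constant factor. Extension from arbitrary families of sets was studied by Seshadhri and Vondrák [8], and its approximate version by Bhaskar and Kumar [9]. For $K$-submodular functions, we know of no earlier unbounded lower bound on the factor needed. The only upper bound we know in terms of $K$ alone is the trivial factor $K$, given by $\sum_{x\in S}f(\{x\})$. The analogous question for metric embeddings is treated in [10].

We borrow several tools. Keeping only the short consequences of a linear system is an idea of Grigoriev [11] and Schoenebeck [12]. The counting in Lemma 2 is the unique-neighbor argument for expander codes [13]. Balcan and Harvey [14] used expanders to construct matroids. The sampling inequality in Section III-A is standard; see [15].

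## III. Main Results

We need two definitions.

i. A function $h$ approximates $f$ with *distortion* $D$ if $f(S)\le h(S)\le Df(S)$ for all $|S|\le K$.

ii. $D(K,N)$ is the infimum of all $D$ such that every $K$-submodular function, on every finite action set, is approximated with distortion $D$ by an $N$-submodular function.

**Theorem 2.** *There are absolute constants $c,C>0$ such that, for $2\le K\le N\le\infty$,*

$$c\,\min\Big\{\frac NK,\ K^{1/3}\Big\}\ \le\ D(K,N)\ \le\ \min\Big\{\frac NK,\ C\sqrt{K\log K}\Big\}.$$

We prove the upper bounds first, then construct a function that gives the lower bound.

### A. The Upper Bounds

Let $N$ be finite. For $|S|\le N$, choose a uniformly random injection $\pi:S\to[N]$, and put

$$S_\pi=\{x\in S:\pi(x)\le K\},\qquad F(S)=\mathbb E\,f(S_\pi).$$

A restriction of a uniform injection is uniform. Hence, on the subsets of a fixed $S'$ with $|S'|\le N$, the function $F$ is an average of the functions $S\mapsto f(S\cap S'_\pi)$. So $F$ is $N$-submodular.

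Let $S=\{x_1,\dots,x_k\}$ with $k\le K$. Then

$$\sum_{x_i\in S_\pi}f(x_i\mid\{x_1,\dots,x_{i-1}\})\le f(S_\pi)\le f(S).$$

Taking expectations gives $(K/N)f(S)\le F(S)\le f(S)$. Thus $(N/K)F$ has distortion $N/K$.

For the second bound, construct $F$ for the horizon $\lambda K$, where $\lambda$ is a positive integer. For any set $S$ and $j\in\mathbb Z$, let

$$S_j=\{x\in S:2^{j-1}<f(\{x\})\le2^j\}.$$

If $|S_j|\le\lambda K$, define

$$h_j(S)=\min\{K2^j,\ \lambda F(S_j)+2^j|S_j|/\lambda\},$$

and otherwise let $h_j(S)=K2^j$. Then $h_j$ is monotone, and it equals $K2^j$ whenever $|S_j|\ge\lambda K$.

For submodularity, it suffices to check

$$h_j(S\cup\{x\})+h_j(S\cup\{y\})\ge h_j(S)+h_j(S\cup\{x,y\})$$

for distinct $x,y\notin S$ of scale $j$. If $|S_j|\le\lambda K-2$, this holds because truncation preserves monotone submodularity. Otherwise both terms on the left equal the maximum value $K2^j$. So $h=\sum_jh_j$ is a polymatroid function.

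Now let $|S|\le K$. Since $h_j(S)\ge f(S_j)$, subadditivity gives $h(S)\ge f(S)$. If every $S_j$ is empty, both values are zero. Otherwise let $J$ be the largest index with $S_J\ne\emptyset$, so that $2^J<2f(S)$. With $n=\lceil\log_2K\rceil$,

$$\sum_jF(S_j)\le nf(S)+\sum_{j\le J-n}K2^j\le(n+4)f(S).$$

Therefore $h(S)\le(\lambda(n+4)+2K/\lambda)f(S)$. The choice $\lambda=\lceil\sqrt{2K/(n+4)}\rceil$ gives distortion $O(\sqrt{K\log K})$. ∎

### B. The Construction

We build a function with many *rows*, which are sets whose value is much smaller than their size. Any approximation must give a typical action little gain over the rest of its row. We arrange $K$ rows so that deleting one action from each leaves a set $U$ covered by a few sets of small value. A polymatroid approximation must then, on average, give the $K$ deleted actions a small joint value. Our function gives them value $K$. This is consistent because $U$ does not fit within the horizon.

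Fix a prime $q\ge11$ and an integer $w$ with $2\le w\le q$ and $wq\le K$. Put

$$d=\frac{q+1}2,\qquad u=\Big\lfloor\frac Kq\Big\rfloor,\qquad\gamma=2^{20},\qquad s=\gamma u.$$

Note that $qu\le K\le2qu$.

**Lemma 1.** *There is a map $\chi:[K]\times\mathbb F_q\to[s]$ such that every $B\subseteq[K]$ with $|B|\le16u$ satisfies*

$$\big|\{(\alpha,\chi(b,\alpha)):b\in B,\ \alpha\in\mathbb F_q\}\big|\ge\tfrac78\,q|B|.$$

*Proof.* Choose the values of $\chi$ independently and uniformly. Fix $B$ of size $k=16u\theta$, with $0<\theta\le1$, and reveal its $qk$ values in turn. Each repeats an earlier value with the same $\alpha$ with conditional probability at most $k/s=2^{-16}\theta$. So the probability of at least $qk/8$ repeats is at most

$$2^{qk}(2^{-16}\theta)^{qk/8}=(2^{-q}\theta^{q/8})^k.$$

There are at most $(eK/k)^k\le(q/\theta)^k$ sets of size $k$. Since $q\ge11$, the total failure probability is at most $\sum_{k\ge1}(q2^{-q})^k<1$. ∎

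**Actions.** Let $P=\{0,\dots,w-1\}\times\mathbb F_q$ be the set of *points*. The *lines* are the $q^2$ sets

$$\ell=\{(z,\alpha z+\beta):0\le z<w\},\qquad\alpha,\beta\in\mathbb F_q.$$

Write $\alpha_\ell$ for the slope of $\ell$. Each point lies on exactly one line of each slope, and two distinct points share at most one line.

A *coordinate* is a pair $(\ell,y)$ with $y\in[s]^\ell$. Each labeling $v\in[K]^P$ determines a coordinate for every line and an action for every point:

$$\omega_\ell(v)=\big(\ell,\ (\chi(v_j,\alpha_\ell))_{j\in\ell}\big),\qquad x_i(v)=\big(i,\ v_i,\ (\omega_\ell(v))_{\ell\ni i}\big).$$

Let $\mathbb A$ be the set of all triples $x_i(v)$. Different labelings can give the same action. Each action $x$ has a point, a label in $[K]$, and one coordinate $\omega(x,\alpha)$ for each slope $\alpha$.

**Relations.** Let $V$ be the $d$-dimensional space of polynomials over $\mathbb F_q$ of degree less than $d$. A nonzero member of $V$ is nonzero at more than $q/2$ arguments.

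For $S\subseteq\mathbb A$ and $p=(p_x)_{x\in S}\in V^S$, define

$$\Phi(p)=\sum_{x\in S}\sum_{\alpha\in\mathbb F_q}p_x(\alpha)\,e_{\omega(x,\alpha)},$$

where the $e_\omega$ are basis vectors indexed by coordinates. Call $p$ a *relation* on $S$ if $\Phi(p)=0$.

Let $p_{i,b}$ be the sum of $p_x$ over the actions $x\in S$ with point $i$ and label $b$, and let

$$B_i(p)=\{b\in[K]:p_{i,b}\ne0\}.$$

A relation is *short* if $|B_i(p)|\le8u$ for every point $i$. Let $Z(S)$ be the set of short relations on $S$.

**Lemma 2.** *Let $p$ be a relation on $S$ with $|B_i(p)|\le16u$. Then $S$ contains at least $q|B_i(p)|/4$ actions whose point is not $i$.*

*Proof.* Write $B=B_i(p)$. Consider the linear map that sends $e_{(\ell,y)}$ to a basis vector $e_{(\alpha_\ell,y_i)}$ if $i\in\ell$, and to zero otherwise. Apply it to the equation $\Phi(p)=0$. The actions with point $i$ contribute

$$\sum_{b\in B}\sum_{\alpha\in\mathbb F_q}p_{i,b}(\alpha)\,e_{(\alpha,\chi(b,\alpha))}. \tag{2}$$

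At least half of these $q|B|$ terms have nonzero coefficients. By Lemma 1, the number of terms exceeds the number of distinct basis vectors by at most $q|B|/8$. So at most $q|B|/4$ terms share their basis vector with another term. It follows that (2) has at least $q|B|/4$ nonzero entries.

An action at another point has at most one of its lines passing through $i$. It can therefore cancel at most one of these entries. ∎

**Lemma 3.** *For $|S|\le K$, the set $Z(S)$ is a subspace of $V^S$. Moreover, the function*

$$f(S)=|S|-\frac{\dim Z(S)}d \tag{3}$$

*is $K$-submodular.*

*Proof.* The set $Z(S)$ contains zero and is closed under scalar multiplication. If $p,p'\in Z(S)$, then $|B_i(p+p')|\le16u$ for every $i$. Lemma 2 improves this to $|B_i(p+p')|\le4K/q\le8u$. So $p+p'$ is short, and $Z(S)$ is a subspace.

Fix $S'$ with $|S'|\le K$. For $S\subseteq S'$, embed $V^S$ in $V^{S'}$ by padding with zeros. Then $Z(S)=Z(S')\cap V^S$, so $d\,f(S)$ is the dimension of the image of $V^S$ in $V^{S'}/Z(S')$. This image is the sum of the images of $V^{\{x\}}$ over $x\in S$. The dimension of a sum of subspaces is a monotone submodular function of the index set. ∎

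Write $v^{j\to b}$ for the labeling obtained from $v$ by setting $v_j=b$. For $i\ne j$, the definition of the actions gives two facts.

- If $i$ and $j$ share a line $\ell$, then $x_i(v^{j\to b})$ depends on $b$ only through $\chi(b,\alpha_\ell)$. Only its coordinate on $\ell$ varies.
- If they share no line, then $x_i(v^{j\to b})=x_i(v)$.

**Lemma 4.** *For every labeling $v$ and point $j$, the function (3) has the following properties.*

*(a) The row $R(v)=\{x_i(v):i\in P\}$ satisfies $f(R(v))\le2q$.*

*(b) Let $\ell\ni j$, $Q\subseteq\ell\setminus\{j\}$, and $I\subseteq[s]$. The set*

$$A=\{x_i(v^{j\to b}):i\in Q,\ b\in[K],\ \chi(b,\alpha_\ell)\in I\}$$

*has at most $|Q||I|$ actions. If $|A|\le K$, then $f(A)\le|Q|+|I|/d$.*

*(c) The set $T=\{x_j(v^{j\to b}):b\in[K]\}$ satisfies $f(T)=K$.*

*Proof.* In (a) and (b), at most one label occurs at each point. Every relation is then short, so $f$ equals the rank of $\Phi$ divided by $d$.

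A row has $wq\le K$ actions and involves only $q^2$ coordinates. Its value is at most $q^2/d\le2q$.

In (b), the size bound follows from the first fact above. At most $|I|$ coordinates on $\ell$ occur. Modulo their span, all actions at a given point of $Q$ have the same image under $\Phi$. So the rank is at most $d|Q|+|I|$.

In (c), every action has point $j$. By Lemma 2, a short relation $p$ on $T$ has $B_j(p)=\emptyset$. The $K$ actions have distinct labels, so $p=0$. ∎

### C. The Lower Bound

Let $\mu=\min\{N/(2\gamma K),K^{1/3}\}$. We prove that $D(K,N)\ge\mu/(8\gamma)$. This is trivial if $\mu<22$. Otherwise choose a prime $q$ with $\mu/2<q\le\mu$, and take $f$ from (3) with $w=q$.

Let $h$ be $N$-submodular and approximate $f$ with distortion $D$. Order the points arbitrarily, and put

$$\Delta_j(v)=h\big(x_j(v)\mid\{x_i(v):i<j\}\big).$$

By Lemma 4(a), $\sum_j\Delta_j(v)=h(R(v))\le2Dq$. For fixed $j$, the labeling $v^{j\to b}$ is uniform when $v$ and $b$ are independent and uniform. Averaging over uniform $j$ and $v$ therefore gives

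$$\mathbb E\sum_{b\in[K]}\Delta_j(v^{j\to b})\le K\cdot\frac{2Dq}{wq}=\frac{2DK}w. \tag{4}$$

Fix $j$ and $v$ for which the sum is at most $2DK/w$. Take $T$ as in Lemma 4(c), and let

$$U=\{x_i(v^{j\to b}):i\ne j,\ b\in[K]\}.$$

Each point contributes at most $s$ actions to $U$. Hence

$$|U\cup T|\le q^2s+K\le2\gamma qK\le N,$$

so $h$ is monotone and submodular on the subsets of $U\cup T$. The set $U$ contains all of the row $R(v^{j\to b})$ except its action at $j$. Consequently,

$$K\le h(T)\le h(U)+\sum_{b\in[K]}h\big(x_j(v^{j\to b})\mid U\big)\le h(U)+\frac{2DK}q. \tag{5}$$

It remains to bound $h(U)$. Split $[s]$ into $\gamma$ intervals of length $u$. For each interval $I$ and each of the $q$ lines $\ell$ through $j$, take the set of Lemma 4(b) with $Q=\ell\setminus\{j\}$. It has at most $qu\le K$ actions and $f$-value at most $q+2K/q^2$.

These $\gamma q$ sets cover $U$, apart from the $q-1$ actions at points sharing no line with $j$. Those actions have joint $f$-value at most $q$. By subadditivity and $q^3\le K$,

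$$h(U)\le D\Big[\gamma q\Big(q+\frac{2K}{q^2}\Big)+q\Big]\le(3\gamma+1)\frac{DK}q.$$

Substituting in (5) gives $D\ge q/(3\gamma+3)\ge\mu/(8\gamma)$. This completes the proof of Theorem 2. ∎

### D. Order-Dependent Approximations

Following Alaei, Makhdoumi, and Malekian [5], call a string function $h$ *non-decreasing and sequence-submodular* if $h(\varnothing)=0$ and

$$h(M)\le h(M'),\qquad h(M\oplus L)-h(M)\ge h(M'\oplus L)-h(M')$$

for every string $L$, whenever $M$ is a subsequence of $M'$. Here $\oplus$ denotes concatenation. Distortion is now measured on all strings of length at most $K$.

**Theorem 3.** *There are $K$-submodular functions for which every non-decreasing sequence-submodular approximation has distortion $\Omega(K^{1/4})$.*

*Proof.* Let $K$ be large. Use (3) with a prime $\sqrt K/2<q\le\sqrt K$ and $w=\lceil K^{1/4}\rceil$. List each row in the order of the points, and let $\Delta_j(v)$ be the gain under $h$ of its action at $j$. These gains telescope, so (4) still holds. Fix $j$ and $v$ as before.

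For $i<j$, let $C_i$ be the string $(x_i(v^{j\to b}))_{b\in[K]}$. Then $f(C_i)\le1+s/d\le1+8\gamma$. This follows from Lemma 4(b) if $i$ and $j$ share a line, and otherwise $C_i$ repeats a single action.

Let $U$ be the concatenation of the $C_i$ in order. For each $b$, the part of the row $R(v^{j\to b})$ before $j$ is a subsequence of $U$. Listing $T$ in any order, we obtain

$$K\le h(T)\le h(U\oplus T)\le\sum_{i<j}h(C_i)+\sum_b\Delta_j(v^{j\to b})\le D\Big[(1+8\gamma)wq+\frac{2K}w\Big].$$

The bracket is $O(K^{3/4})$. ∎

*Remarks*

- For $N\le K^{4/3}$, Theorem 2 shows that random subsampling is an optimal way to lengthen the horizon, up to a constant factor.
- Theorem 3 uses diminishing returns along subsequences. It does not cover the larger class of [4] and [6], which requires them only along prefixes.

## IV. Applications

We consider two settings suggested by [1]. In the first, the values of a measurement objective cannot be carried beyond the horizon. In the second, we show by a direct argument that the greedy strategy loses only a constant factor.

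### A. Measurement Problem

Suppose the actions are measurements, and a model gives a joint distribution for each set of at most $K$ of them. Call the model *consistent* if these distributions agree under marginalization. Its entropies then satisfy every information inequality that involves at most $K$ measurements in total.

**Corollary 1.** *There is a consistent model whose entropies are not approximated with distortion below $cK^{1/3}$ by the entropies of any jointly distributed discrete random variables.*

*Proof.* Take the function of Section III-C with $N=\infty$. The outcome of measurement $x$ is a linear functional $\xi_x$ on $V$. For $|S|\le K$, let $(\xi_x)_{x\in S}$ be uniform subject to

$$\sum_{x\in S}\xi_x(p_x)=0\quad\text{for all }p\in Z(S).$$

Let $S\subseteq S'$ with $|S'|\le K$. Since $Z(S)=Z(S')\cap V^S$, every outcome on $S$ extends to one on $S'$. Restriction is thus a surjective linear map, so it preserves uniformity and the model is consistent.

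The entropy of $S$ is $f(S)\,d\log q$. The entropy function of a joint distribution is a polymatroid function [18], so the lower bound applies. ∎

### B. Greedy Strategy

Let $G_i$ be the set of the first $i$ greedy actions, and let $O_K=\{o_1,\dots,o_K\}$ be optimal for (1). The proof below combines the argument of [3] with the exchange argument that gives the factor $1/2$ in [16] and [17].

**Theorem 4.** *Let $K\ge2$ and $0\le r\le K-1$. If $f$ is $(K+r)$-submodular, then*

$$f(G_K)\ge\Big[1-\frac12\Big(1-\frac1K\Big)^r\Big(1+\frac{r(r-1)}{K(K-1)}\Big)\Big]f(O_K).$$

*For each $K$ and $r$, equality holds for some nonzero $f$ and some greedy strategy.*

*Proof.* Put $N=K+r$ and $\delta_i=f(G_{i+1})-f(G_i)$. For $i\le r$ we have $f(O_K)\le f(G_i)+K\delta_i$, and hence

$$f(O_K)-f(G_r)\le(1-1/K)^rf(O_K). \tag{6}$$

For $r\le i\le K$, let $Y_i=G_i\cup\{o_{i-r+1},\dots,o_K\}$, which has at most $N$ actions. We have $f(Y_r)\ge f(O_K)$. Passing from $Y_i$ to $Y_{i+1}$ loses at most $\delta_i$, by diminishing returns and the greedy choice. Therefore

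$$\varepsilon_i:=f(O_K)+f(G_r)-2f(G_i)\le f(Y_i)-f(G_i).$$

For $i<K$ the right side is at most $(N-i)\delta_i$, so

$$\varepsilon_{i+1}=\varepsilon_i-2\delta_i\le\Big(1-\frac2{N-i}\Big)\varepsilon_i.$$

For $r\ge1$ these factors are nonnegative, and multiplying them gives

$$\varepsilon_K\le\frac{r(r-1)}{K(K-1)}\,\varepsilon_r.$$

For $r=0$ the same inequality holds because $Y_K=G_K$. The bound now follows from (6) and the identity $f(O_K)-f(G_K)=(\varepsilon_r+\varepsilon_K)/2$.

For equality, take $K$ good actions and $K$ decoys. Set

$$k_y=\max\{1,\min\{K,N-y-1\}\},\qquad\delta_0=1,\qquad\delta_{y+1}=\delta_y(1-1/k_y).$$

Give a set with $x$ good actions and $y$ decoys the value $\sum_{i<y}\delta_i+x\delta_y$. A new good action gains $\delta_y$, and a new decoy gains $\delta_y(1-x/k_y)$. Within the horizon $N$, both gains are nonnegative and nonincreasing in $x$ and $y$. The good actions have joint value $K$. The greedy strategy may take only decoys, and then both recurrences above hold with equality. ∎

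The bound equals $1/2$ at $r=0$ and reaches $1-(1-1/K)^K$ at $r=K-1$.

## V. Conclusion

The within-horizon assumption of [1] is weaker than submodularity by a factor polynomial in $K$, although the greedy bound falls only to $1/2$. Extending the horizon to $N$ has worst-case distortion $\Theta(N/K)$ up to $N=K^{4/3}$. For an unlimited horizon, the exponent lies between $1/3$ and $1/2$, and its exact value remains open. Our examples have superpolynomially many actions. We do not know whether polynomial distortion can occur with only polynomially many.

## References

[1] Y. Liu, E. K. P. Chong, and A. Pezeshki, "Bounding the greedy strategy in finite-horizon string optimization," arXiv:1503.07511.

[2] Y. Liu, E. K. P. Chong, and A. Pezeshki, "Improved bounds for the greedy strategy in optimization problems with curvature," arXiv:1705.04195.

[3] G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher, "An analysis of approximations for maximizing submodular set functions—I," *Math. Program.*, 1978.

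[4] M. Streeter and D. Golovin, "An online algorithm for maximizing submodular functions," *NIPS*, 2008.

[5] S. Alaei, A. Makhdoumi, and A. Malekian, "Maximizing sequence-submodular functions and its application to online advertising," arXiv:1009.4153.

[6] Z. Zhang, E. K. P. Chong, A. Pezeshki, and W. Moran, "String submodular functions with curvature constraints," arXiv:1303.3018.

[7] B. Van Over, B. Li, E. K. P. Chong, and A. Pezeshki, "A performance bound for the greedy algorithm in a generalized class of string optimization problems," arXiv:2409.05020.

[8] C. Seshadhri and J. Vondrák, "Is submodularity testable?" arXiv:1008.0831.

[9] U. Bhaskar and G. Kumar, "Partial function extension with applications to learning and property testing," arXiv:1812.05821.

[10] M. Charikar, K. Makarychev, and Y. Makarychev, "Local global tradeoffs in metric embeddings," *SIAM J. Comput.*, 2010.

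[11] D. Grigoriev, "Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity," *Theoret. Comput. Sci.*, 2001.

[12] G. Schoenebeck, "Linear level Lasserre lower bounds for certain k-CSPs," *FOCS*, 2008.

[13] M. Sipser and D. A. Spielman, "Expander codes," *IEEE Trans. Inf. Theory*, 1996.

[14] M.-F. Balcan and N. J. A. Harvey, "Learning submodular functions," *STOC*, 2011.

[15] U. Feige, V. S. Mirrokni, and J. Vondrák, "Maximizing non-monotone submodular functions," *SIAM J. Comput.*, 2011.

[16] J. Kleinberg, E. Ryu, and É. Tardos, "Ordered submodularity and its applications to diversifying recommendations," arXiv:2203.00233.

[17] J. Ward and S. Živný, "Maximizing k-submodular functions and beyond," *ACM Trans. Algorithms*, 2016.

[18] S. Fujishige, "Polymatroidal dependence structure of a set of random variables," *Inform. Control*, 1978.
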